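# Short Proofs of the Ramp Time Scaling in Random Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gharibyan, Hanada, Shenker and Tezuka estimated how long a random circuit on $N$ qubits takes to bring its spectral form factor to the Haar value. We give short proofs of their circuit scaling laws, for the brickwork chain and for random all-to-all pairings. The first moment converges in time $O(\log N)$ for every gate distribution whose average strictly contracts traceless operators. For Haar random gates the second moment converges in time $\Theta(\log N)$, and the upper bound holds for every fixed architecture whose time steps each connect all the qubits. For the spin conserving XXZ gates, the first moment in each nontrivial spin sector converges in time $\Theta(N^2)$ on the chain and $\Theta(\log N)$ for random pairings. The upper bounds come from comparing the trace of the averaged circuit with a sum that factorizes.

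## 1 Introduction and Summary

The spectral form factor of a chaotic system joins the linear ramp of random matrix theory after a time that depends on the system. Reference [1] studied this time numerically for Hamiltonians and analytically for random circuits. For a circuit $U(t)$ of $t$ steps the relevant quantity is
$$u(k,t)=\big\langle\,|\mathrm{Tr}\,U(t)^k|^2\,\big\rangle ,$$
whose Haar value is $k$ for $k\le 2^N$. The central conclusion of [1] is that the Haar value is reached in a time of order $\log N$, unless a conserved charge must diffuse along a chain. In that case the time is of order $N^2$.

That conclusion is not stated in [1] as a formal theorem. Its derivation neglects backtracking in a Markov chain, replaces the spin conserving circuits by sequential ones, and takes the $N^2$ upper bound from a conjectured gap and numerics. Here we prove the scaling laws for the parallel circuits themselves. We make no claim about Hamiltonian systems.

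### 1.1 Summary of Results

Let $N\ge6$ be even. A *layer* consists of independent two qubit gates on disjoint pairs. We use the two geometries of [1].

* In the **local** circuit, a step is a layer on the odd bonds $(1,2),(3,4),\dots$ followed by a layer on the even bonds $(2,3),(4,5),\dots$. The chain may be open or periodic.
* In the **2-local** circuit, a step is one layer on a fresh, uniformly random perfect matching.

In the randomly coupled qubit (RCQ) circuit, the gates $g$ are drawn from a fixed distribution on $U(4)$. Its *gap* $\Delta$ is defined by letting $e^{-\Delta}$ be the operator norm of $Y\mapsto\langle gYg^\dagger\rangle$ on traceless operators, equipped with the Hilbert–Schmidt norm.

In the XXZ circuit [3], a gate consists of independent uniform phases on $|00\rangle$ and $|11\rangle$, and an independent Haar unitary on the span of $|01\rangle,|10\rangle$. We write $\mathrm{Tr}_r$ for the trace over states with $r$ down spins, and put $u_r(1,t)=\langle|\mathrm{Tr}_rU(t)|^2\rangle$. Its Haar value is $1$.

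**Theorem.** *Let $t\ge1$ and $1\le r\le N-1$.*

**(a)** *For the local or 2-local RCQ circuit with gap $\Delta>0$,*
$$|u(1,t)-1|\le(1+15e^{-\Delta t})^{N/2}-1 .$$

**(b)** *For the local or 2-local RCQ circuit with Haar random gates,*
$$2+\tfrac{N-4}{2}\,(2/5)^{4t}\le u(2,t)\le 2\,(1+0.95^{\,t})^N .$$
*Moreover, $u(2,t)\le2(1+(4/5)^t)^{N-1}$ whenever each step is a prescribed sequence of Haar gates whose pairs form a connected graph on all $N$ qubits. The steps may differ from each other.*

**(c)** *For the local XXZ circuit,*
$$\cos^{2t}(2\pi/N)\le u_r(1,t)-1\le4e^{-t/(64N^2)},$$
*where the upper bound requires $t\ge90N^2$.*

**(d)** *For the 2-local XXZ circuit,*
$$1+(N-1)(2/5)^t\le u_r(1,t)\le(1+0.95^{\,t})^N .$$

For $0<\epsilon\le1/2$, let $t_\epsilon$ be the first time from which the moment stays within $\epsilon$ of its Haar value. Since $(1+y)^n-1\le2ny$ for $0\le ny\le1$, the theorem gives the following, with absolute implied constants.

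| | local | 2-local |
|---|---|---|
| RCQ with gap $\Delta$, $k=1$ | $t_\epsilon\le1+\Delta^{-1}\log(15N/\epsilon)$ | same |
| RCQ with Haar gates, $k=2$ | $t_\epsilon=\Theta(\log(N/\epsilon))$ | same |
| XXZ, $k=1$ | $t_\epsilon=\Theta(N^2\log(1/\epsilon))$ | $t_\epsilon=\Theta(\log(N/\epsilon))$ |

Section 2 proves two elementary estimates. Section 3 proves (a) and (b), and Section 4 proves (c) and (d). Apart from basic linear algebra, we use only Schur–Weyl duality and the addition of angular momenta.

Appendix A shows that the hypothesis $\Delta>0$ cannot be replaced by universality of the gate set. Appendix B treats the sequential chains of [1]. Two constants in [1] need correction, as explained in Section 3.2 and Appendix B.

#### Other relevant work

The RCQ analysis in [1] follows Harrow and Low [2]. For the chain, the shortest earlier route to the upper bound in (b) that we know is Hunter-Jones's count of domain walls in the frame potential [4]. It gives better constants than ours, but is specific to one dimension. Here the lattice model and the counting of paths are replaced by one use of the arithmetic–geometric mean inequality, which does not depend on the geometry.

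The transfer matrix on partial swaps is standard [4, 5]. Its description as an unbiased walk with weight $4/5$ per move is taken from [6]. The recent theorems on relative error designs [7, 8, 9] imply logarithmic upper bounds for $u(2,t)$ in the architectures they cover. They prove much more, by much longer arguments. Anticoncentration for random matchings is also proved in [9].

The reduction of the XXZ circuit to a ferromagnet is from [1]. Friedman, Chan, De Luca and Chalker [10] studied the same transfer matrix by the Bethe ansatz and a free magnon approximation.

Our proof of (c) uses two known estimates, and we prove both in the form needed. One is the detectability lemma [11]. The other is the bound on energy in terms of total spin from [12], a path comparison in the manner of [13]. Using the latter at a single scale gives only $O(N^2\log N)$. That is the true order of the worst case mixing time of the exclusion process at half filling [14, 15]. We remove the logarithm by using all dyadic scales at once, an arrangement borrowed from Dyson's hierarchical model [16]. We know of no earlier proof of the upper bound in (c).

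## 2 Two Elementary Estimates

The first estimate bounds a trace by row sums. For equal matrices it also follows from Schneider's inequality for products of eigenvalues [17].

**Lemma 1.** *Let $M_1,\dots,M_t$ be square matrices of the same size, with nonnegative entries and positive row sums $R_j(x)$. Then*
$$\mathrm{Tr}(M_1\cdots M_t)\le\frac1t\sum_{j=1}^t\sum_xR_j(x)^t .$$

*Proof.* Write $M_j(x,y)=R_j(x)T_j(x,y)$ with $T_j$ stochastic. With $x_{t+1}=x_1$, the trace is
$$\sum_{x_1,\dots,x_t}\ \prod_jR_j(x_j)\ \prod_jT_j(x_j,x_{j+1}).$$
Bound the first product by $\frac1t\sum_jR_j(x_j)^t$. In the $j$th term, summing over all variables except $x_j$ produces a diagonal entry of a product of stochastic matrices. This is at most $1$. ∎

Say that a pair *cuts* a set $A\subseteq\{1,\dots,N\}$ if exactly one of its two sites is in $A$.

**Lemma 2.** *Let $X(A)$ be the number of pairs of a uniform perfect matching that cut $A$, and let $m=\min(|A|,N-|A|)$. Then $\langle(4/5)^{X(A)}\rangle\le0.95^{\,m}$.*

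*Proof.* We may assume $|A|=m$. Reveal the partner of a still unmatched element of $A$, and do this $\lceil m/2\rceil$ times. After $j$ reveals there are $N-2j-1$ candidates, of which at least $N/2-j$ lie outside $A$. So each revealed pair cuts $A$ with conditional probability at least $1/2$. The average is therefore at most $(9/10)^{m/2}\le0.95^{\,m}$. ∎

## 3 Local and 2-local RCQ Circuits

We use the identity $|\mathrm{Tr}\,V|^2=\mathrm{Tr}\,\mathrm{Ad}_V$, where $\mathrm{Ad}_V$ is the map $Y\mapsto VYV^\dagger$ on operators.

### 3.1 Calculating $\langle|\mathrm{Tr}\,U(t)|^2\rangle$

Fix the positions of the gates. The map $\langle\mathrm{Ad}_{U(t)}\rangle$ is a product of averaged layers. Each is a contraction that fixes the identity and preserves the traceless operators. So $u(1,t)-1$ is the trace of this product on the traceless operators.

Every step contains a layer on a perfect matching. This layer is a tensor product of $N/2$ maps, each with one singular value $1$ and fifteen singular values at most $e^{-\Delta}$. On traceless operators, the Schatten norm of the step therefore satisfies
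$$\|\cdot\|_t^t\le(1+15e^{-\Delta t})^{N/2}-1 .$$
Hölder's inequality $|\mathrm{Tr}(Y_1\cdots Y_t)|\le\prod_j\|Y_j\|_t$, followed by an average over the positions, proves (a). ∎

No lower bound holds for all gate distributions, since Haar gates give $u(1,t)=1$ after one step. The logarithm is attained, for example, when a gate is the identity with probability $e^{-\Delta}$ and is Haar random otherwise. The averaged circuit is then diagonal and nonnegative in the Pauli basis, and the single site Paulis give $u(1,t)\ge1+3Ne^{-2\Delta t}$.

### 3.2 Calculating $\langle|\mathrm{Tr}\,U(t)^2|^2\rangle$

Take two copies of the system. Let $F_i$ exchange the two copies of qubit $i$. Put $F_A=\prod_{i\in A}F_i$, and let $F$ be the product over all sites. The $F_A$ are linearly independent.

By Schur–Weyl duality, averaging $\mathrm{Ad}_{g\otimes g}$ over a Haar gate on the pair $e=\{i,j\}$ projects orthogonally onto the span of $1$ and $F_iF_j$. It sends $F_i$ to $\frac25(1+F_iF_j)$, because both operators have inner product $8$ with $1$ and with $F_iF_j$. Hence
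$$F_A\longmapsto\begin{cases}\frac25\,(F_{A\cup e}+F_{A\setminus e})&\text{if $e$ cuts $A$,}\\ F_A&\text{otherwise.}\end{cases}\tag{1}$$

Let $\Phi=\langle\mathrm{Ad}_{U(t)\otimes U(t)}\rangle$. Since $\mathrm{Tr}\,U^2=\mathrm{Tr}[F(U\otimes U)]$, we have $u(2,t)=\mathrm{Tr}(\mathrm{Ad}_F\circ\Phi)$.

Once a gate has touched qubit $i$, the tensor factor at $i$ stays in the span of $1$ and $F_i$. Every qubit is touched, so the range of $\Phi$ lies in the span of the $F_A$. On this span $\mathrm{Ad}_F$ is the identity. Therefore
$$u(2,t)=\mathrm{Tr}(M_1\cdots M_t),$$
where $M_j$ is the nonnegative matrix, indexed by subsets, that (1) assigns to step $j$. By Lemma 1, it suffices to bound $\sum_AR(A)^t$ for the row sums $R(A)$ of one step.

**Random pairings.** Here $R(A)=\langle(4/5)^{X(A)}\rangle$. Lemma 2 gives
$$\sum_AR(A)^t\le\sum_A\big(0.95^{\,t|A|}+0.95^{\,t(N-|A|)}\big)=2(1+0.95^{\,t})^N .$$

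**Connected steps, including the chain.** Regard $A$ as a vector in $\mathbb F_2^N$. Rule (1) says that a fair coin selects one of the two bits of $e$, which overwrites the other, and that the weight is multiplied by $4/5$ if the bits differed. So $R(A)=\langle(4/5)^{X(A)}\rangle$, where the average is now over the coins, and $X(A)$ counts the gates of the step that meet unequal bits.

Fix the coins. For each gate, the indicator of meeting unequal bits is a linear functional of $A$. If all these functionals vanish, then no bit ever changes and no pair cuts $A$. By connectivity, their common kernel consists of the empty set and the full set.

Hence some $N-1$ of the functionals are independent, and they take each joint value on exactly two sets. Using convexity, and counting only those $N-1$ gates, we get
$$\sum_AR(A)^t\le\Big\langle\sum_A(4/5)^{tX(A)}\Big\rangle\le2\big(1+(4/5)^t\big)^{N-1}.$$

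**Lower bound.** All contributions to the trace are nonnegative. The empty set and the full set contribute $1$ each.

Fix the positions of the gates and a site $3\le i\le N-2$. Consider the history in which $A$, after each layer, is the pair containing $i$ in that layer. Start it from the pair containing $i$ in the last layer, so that it closes. At most two gates per layer cut $A$, so each layer has weight at least $(2/5)^2$.

There are at most $2t$ layers, and at least $(N-4)/2$ distinct starting pairs. This completes the proof of (b). ∎

The 2-local circuit has only $t$ layers, so there the same argument gives $u(2,t)-2\ge\frac{N-4}2(4/25)^t$. The decay is thus slower than the rate $15^{-t}$ estimated in [1], although the $\log N$ scaling is unaffected.

## 4 XXZ Circuits and Diffusion

Label basis states by their sets $A$ of down spins. Then
$$u_r(1,t)=\sum_{|A|=|B|=r}\Big\langle\,\langle A|\,U(t)|A\rangle\langle B|U(t)^\dagger\,|B\rangle\,\Big\rangle .$$
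An averaged XXZ gate annihilates the off-diagonal matrix units on its pair. The first layer covers every site, so only the terms with $A=B$ survive.

On diagonal matrix units the gate acts as $(1+P_{ij})/2=1-q_{ij}$. Here $P_{ij}$ exchanges the two sites and $q_{ij}$ projects on their singlet. Identifying $|A\rangle\langle A|$ with the spin state $|A\rangle$, we obtain
$$u_r(1,t)=\mathrm{Tr}_r\,Q^t ,$$
where $Q$ is the product of the projectors $1-q_{ij}$ over one step, averaged over the matching in the 2-local case.

For a set $I$ of $\ell$ sites with total spin $S_I$, define the *deficit* $D_I=\ell/2-S_I$. It is an operator with integer eigenvalues in $[0,\ell/2]$. From $q_{ij}=\frac14-\vec S_i\cdot\vec S_j$ we get
$$\sum_{i<j\in I}q_{ij}=\tfrac12D_I(\ell+1-D_I)\ge\tfrac\ell4D_I .\tag{2}$$

### 4.1 The local circuit

Here $Q=\Pi_e\Pi_o$, where $\Pi_e$ and $\Pi_o$ are the projectors for the even and odd layers. Thus $\mathrm{Tr}_rQ^t=\mathrm{Tr}_r(QQ^\dagger)^t$, and the eigenvalues of $Q$ are nonnegative. Let $H=\sum_bq_b$, summed over the bonds of the circuit. We compare $QQ^\dagger$ with $H$, and then $H$ with a sum of commuting deficits.

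#### From the circuit to $H$

We claim that
$$QQ^\dagger\le(1+H/2)^{-1}.\tag{3}$$
Take any vector $\chi$, and put $\psi=\Pi_o\chi$ and $\phi=\Pi_e\psi$. The even bonds annihilate $\phi$.

For an odd bond $b$, factor $\Pi_e=E_b'E_b$, where $E_b$ collects the even bonds that overlap $b$. Since $q_bE_b'\psi=E_b'q_b\psi=0$, we have
$$\|q_b\phi\|^2=\|q_bE'_b(1-E_b)\psi\|^2\le\langle\psi|E_b'(1-E_b)|\psi\rangle .$$
The projector $E_b'(1-E_b)$ selects the states in which at least one even bond is a singlet and every even singlet overlaps $b$. A given nonempty set of even singlets qualifies for at most two bonds $b$. Hence $\sum_bE_b'(1-E_b)\le2(1-\Pi_e)$, and
$$\langle\phi|H|\phi\rangle\le2\big(\|\psi\|^2-\|\phi\|^2\big).$$
It follows that $\|(1+H/2)^{1/2}Q\|\le1$, which is equivalent to (3).

#### From $H$ to commuting deficits

Let $I$ be an interval of $\ell$ sites, and let $H_I$ be the sum of $q_b$ over its $\ell-1$ consecutive bonds. For $i,j\in I$, the exchange $P_{ij}$ is a product of adjacent exchanges that uses each bond of $I$ at most twice.

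The triangle inequality gives $\|q_{ij}\psi\|\le2\sum_{b\subset I}\|q_b\psi\|$ for every $\psi$. By Cauchy–Schwarz, $q_{ij}\le4\ell H_I$. Summing over at most $\ell^2/2$ pairs and using (2), we find
$$D_I\le8\ell^2H_I .$$

Now bisect $\{1,\dots,N\}$ repeatedly, as evenly as possible, until only single sites remain. Let $W=\sum_ID_I$, summed over the $N-1$ intervals that get bisected.

At depth $d\ge0$ there are at most $2^d$ intervals. They are disjoint and have length at most $(2/3)^dN$. Therefore
$$W\le8N^2\sum_{d\ge0}(4/9)^d\,H\le16N^2H .$$
Also $0\le W\le N^2$, and $1+y\ge e^{y/2}$ on $[0,1]$. Since inversion reverses the operator order, (3) gives
$$QQ^\dagger\le\Big(1+\frac W{32N^2}\Big)^{-1}\le e^{-W/(64N^2)} .$$
All these operators preserve $r$. By monotonicity of eigenvalues,
$$u_r(1,t)\le\mathrm{Tr}_r\,x^W,\qquad x=e^{-t/(64N^2)} .$$

#### Summing the trace

Add angular momenta along the bisection tree. This gives a basis of the sector $r$ labelled by the spins $S_I$, in which each labelling occurs at most once.

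If $I$ has halves $I'$ and $I''$, put
$$n_I=D_I-D_{I'}-D_{I''}=S_{I'}+S_{I''}-S_I\in\{0,1,2,\dots\}.$$
Single sites have deficit zero, so $D_I=\sum_{J\subseteq I}n_J$. Thus the numbers $n_I$ determine the basis state, and
$$W=\sum_I\big(1+\mathrm{depth}(I)\big)\,n_I .$$
Letting each $n_I$ range freely can only increase the trace. For $x\le1/4$, the inequality $\prod(1-y_i)\ge1-\sum y_i$ then gives
$$\mathrm{Tr}_r\,x^W\le\prod_{d\ge0}(1-x^{d+1})^{-2^d}\le\Big(1-\frac x{1-2x}\Big)^{-1}=1+\frac x{1-3x}\le1+4x .$$
The condition $x\le1/4$ holds for $t\ge90N^2$. This is the upper bound in (c).

#### Lower bound

View vectors in the sector $r$ as functions of $A$. The constant function has eigenvalue $1$.

Put $\theta=2\pi/N$, and consider $f(A)=\sum_{j\in A}h(j)$ with $h(j)=\cos(2\lfloor j/2\rfloor\theta)$. A layer averages $h$ over each of its bonds. The odd layer gives the value $\cos\theta\cos((2m-1)\theta)$ on the bond $(2m-1,2m)$. The even layer then gives $h\cos^2\theta$. The two end values agree, so the bond $(N,1)$ makes no difference.

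Since $h$ is not constant and $1\le r\le N-1$, the function $f$ is nonzero. So $\cos^2\theta<1$ is also an eigenvalue of $Q$, and all the others are nonnegative. This completes the proof of (c). ∎

### 4.2 The 2-local circuit

Now $Q$ is an average of projectors, and it commutes with both $SU(2)$ and the permutations of the sites. By Schur–Weyl duality it acts as a scalar $\lambda_D\ge0$ on the states of total deficit $D$.

Each multiplet of deficit $D$ has one state in the sector $r=D$, and at most one in any other sector. So $\lambda_D$ occurs at most $\binom ND$ times in each sector. For $1\le r\le N-1$, the eigenvalue $\lambda_0=1$ occurs once and $\lambda_1$ occurs $N-1$ times.

To bound $\lambda_D$, place singlets on $D$ disjoint pairs $(a_i,b_i)$, and up spins elsewhere. This state has deficit $D$. Its wave function on sets $B$ of size $D$ is
$$f(B)=\prod_{i=1}^D\big(\mathbf 1_B(a_i)-\mathbf 1_B(b_i)\big).$$
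For $A=\{a_1,\dots,a_D\}$ we have $f(A)=1$, so $\lambda_D=(Qf)(A)$.

Given the matching, $X=X(A)$ of the sites $a_i$ have partners outside $A$. A uniformly random subset $J$ of these moves to its partners, producing a set $A_J$. Thus
$$\lambda_D=\Big\langle2^{-X}\sum_Jf(A_J)\Big\rangle .$$

Draw an arrow $a_i\to a_j$ when $a_i$ is matched with $b_j$. Then $f(A_J)\ne0$ exactly when $J$ is a union of cycles of arrows, and in that case $f(A_J)=(-1)^{|J|}$. Consequently
$$\sum_Jf(A_J)=\prod_{\text{cycles }C}\big(1+(-1)^{|C|}\big)\le2^{X/2},$$
because the product vanishes unless every cycle has length at least two.

Since $2^{-1/2}<4/5$, Lemma 2 gives $\lambda_D\le0.95^{\,D}$. Hence
$$u_r(1,t)\le\sum_D\binom ND\,0.95^{\,Dt}\le(1+0.95^{\,t})^N .$$

For $D=1$ the same formula gives $\lambda_1=\frac12\big(1-\frac1{N-1}\big)\ge\frac25$. Keeping only $D=0$ and $D=1$ yields the lower bound in (d). ∎

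## 5 Closing Remarks

The proofs show where the two time scales come from. In (a), (b) and (d), the upper bound is a product over order $N$ modes that all decay at a rate independent of $N$. Making their total contribution small takes a time $\log N$.

In (c), the $2^d$ modes at depth $d$ each have weight $x^{d+1}$. These weights are summable as soon as $x<1/2$, so a constant number of diffusion times is enough.

We have not optimized the constants. Moments with $k>2$, and the second moment of the XXZ circuit, are not treated here.

## Appendix A: The Gap Hypothesis

By strict convexity of the norm, $\Delta=0$ exactly when all gates in the support conjugate some nonzero traceless operator to the same operator. Equivalently, that operator commutes with $g^{-1}g'$ for all $g,g'$ in the support.

In particular, $\Delta>0$ for every universal gate set that contains the identity. The same holds for every universal set closed under inverses. In that case the products $g^{-1}g'$ generate a subgroup of index at most two in a dense group, and this subgroup is still dense because $U(4)$ is connected.

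Universality alone is not sufficient for convergence. Take
$$g=\mathrm{SWAP}\cdot\big(|0\rangle\langle0|\otimes V_0+|1\rangle\langle1|\otimes V_1\big),$$
with $V_0,V_1$ independent and Haar distributed in $U(2)$. These gates generate SWAP and all controlled unitaries, so they are universal.

Their average fixes the identity, sends $Z\otimes1$ to $1\otimes Z$, and annihilates the other Pauli strings. On the periodic chain, products of $Z$'s on odd sites are translated by two sites per step, and all other strings vanish. Hence $u(1,t)=2^{\gcd(t,N/2)}\ge2$ for all $t\ge1$.

## Appendix B: The Sequential Chains

In place of the parallel XXZ circuits, [1] analyzes $N$ successive gates at random positions. With $H$ on the ring and $D$ the total deficit, equation (2) shows that the corresponding Markov operators are
$$Q_{\rm loc}=\Big(1-\frac HN\Big)^N,\qquad Q_{\text{2-loc}}=\Big(1-\frac{D(N+1-D)}{N(N-1)}\Big)^N .$$

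We have $0\le Q_{\rm loc}\le e^{-H}\le(1+H/2)^{-1}$. So the upper bound in (c) holds for $\mathrm{Tr}_rQ_{\rm loc}^t$ with the same proof. The function $\sum_{j\in A}\cos(j\theta)$ has energy $1-\cos\theta$. Together these give $t_\epsilon=\Theta(N^2\log(1/\epsilon))$ again.

For $Q_{\text{2-loc}}$, the standard Bernoulli–Laplace calculation [18] also fixes the prefactor. For $1\le D\le N/2$ we have
$$\frac{D(N+1-D)}{N-1}\ge\max\Big(1,\,D-\frac{D^2}N\Big),\qquad N^{D/N}\le\sqrt{2D}.$$
The second inequality holds because $(\log N)/N\le(\log2D)/(2D)$. So for $t=\log N+c$ with $c\ge0$,
$$\mathrm{Tr}_rQ_{\text{2-loc}}^t-1\le e^{-c}\sum_{D=1}^{N/2}\frac{N^{D^2/N}}{D!}\le e^{-c}\sum_{D\ge1}\frac{(2D)^{D/2}}{D!},$$
and the last series converges. In the other direction, the term $D=1$ alone is at least $(N-1)e^{-tN/(N-2)}$.

Thus $t_\epsilon=\log N+O(1)$ for fixed $\epsilon$. The value $\frac12\log N$ in [1] comes from omitting a factor $\frac12$ when the operator is exponentiated.
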